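# A Necessary and Sufficient Condition for Convergence of the Perron-Frobenius Metric on Nonlinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishikawa, Fujii, Ikeda, Hashimoto and Kawahara defined a metric on nonlinear dynamical systems as a Banach limit of angles between finite trajectories. They showed that it can be estimated from data when the initial values have an ordered, absolutely convergent expansion in eigenvectors of the Perron-Frobenius operator. In this paper, we determine exactly which bounded operators make the metric independent of the Banach limit for all vector-valued observables and all initial values. For these operators, the angles of every order are asymptotically almost periodic. For every other operator, the Banach limits for some pair of systems fill the interval $[0,1]$. We also determine when the angles converge without averaging. We illustrate the criterion by classifying all holomorphic dynamics on the unit disk.

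## 1 Introduction

A metric on dynamical systems is useful for learning from time series only if finite trajectories approximate it. For linear systems, such metrics were constructed from cepstra by Martin [12], from subspace angles by De Cock and De Moor [2], and from the Binet-Cauchy formula by Vishwanathan et al. [17]. Ishikawa et al. [6] unified these constructions and extended them to nonlinear systems, using Perron-Frobenius operators in reproducing kernel Hilbert spaces (RKHSs). Their kernel is a Banach limit of finite-time angles $A_m^T$. It may therefore depend on a non-constructive choice.

Their main convergence result [6, Proposition 3.6] treats *admissible* systems. For these, the initial values are absolutely convergent sums of eigenvectors with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$. The result states that the Cesàro means of $A_m^T$ converge, so that the Cesàro-invariant Banach limits agree. In the *semi-stable* case $|\lambda_1|\le1$, it states that $A_m^T$ itself converges. Later work extended the kernel to random systems [7], applied it to uncertainty sets [15], and proposed other operator metrics [5]. Long-time averages of angles between successive subspaces of one linear system are studied in [1]. We know of no later weakening of admissibility and of no necessary condition.

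In this paper, we improve [6, Proposition 3.6] in three ways.

- **A weaker hypothesis.** We allow Jordan blocks, stable components with no eigenvector expansion, and some unbounded operators.
- **A stronger conclusion.** The sequence $A_m^T$ is almost periodic up to a vanishing error, so *all* Banach limits agree. This goes beyond [6] even for admissible systems.
- **A converse.** For a bounded operator and an observable space of dimension at least two, our hypothesis is necessary if the conclusion is to hold for all observables and initial values.

Section 2 recalls the metric, and Section 3 states the results. Section 4 compares them with the existing conditions, and Section 5 gives nonlinear examples. Section 6 concludes. The main proofs are in the appendices.

## 2 Perron-Frobenius operators and the metric

All Hilbert spaces are complex. Let $k$ be a positive definite kernel with feature map $\phi$, let $f:\mathcal M\to\mathcal M$ be a dynamical system, and let $\mathcal H_{k,\mathcal M}$ be the closed span of $\phi(\mathcal M)$. The Perron-Frobenius operator is given by $K_f\phi(x)=\phi(f(x))$.

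Fix an observable space $\mathcal H_{\rm ob}\neq0$. As in [6, Remark 3.3], we write a *triple* as $D=(K,L,\mathscr I)$. Here $K$ is an operator in a Hilbert space $\mathcal H$, and $L:\mathcal H\to\mathcal H_{\rm ob}$ and $\mathscr I:\mathbb C^N\to\mathcal H$ are bounded. We require $Y(t):=LK^t\mathscr I$ to be defined for all $t\ge0$, and we call $D$ a triple *over* $K$. A nonlinear system with observable $h=L\circ\phi$ corresponds to $K=K_f$. The *outputs* of $D$ are the sequences $(Y(t)c)_{t\ge0}$ with $c\in\mathbb C^N$.

For two triples with the same $N$, the definitions of [6] are

$$\mathfrak K_m^T(D_1,D_2)=\operatorname{tr}\bigwedge^m\sum_{t<T}Y_2(t)^*Y_1(t),$$

$$A_m^T=\lim_{\epsilon\downarrow0}\frac{|\epsilon+\mathfrak K_m^T(D_1,D_2)|^2}{(\epsilon+\mathfrak K_m^T(D_1,D_1))(\epsilon+\mathfrak K_m^T(D_2,D_2))}\in[0,1].$$

A Banach limit $\mathcal B$ is a positive, shift-invariant functional on $\ell^\infty$ with $\mathcal B(1)=1$. Put $\mathscr A_m^{\mathcal B}=\mathcal B((A_m^T)_T)$. Then $\sqrt{1-\mathscr A_m^{\mathcal B}}$ is a pseudo-metric [6, Proposition 3.2].

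A *trigonometric polynomial* is a finite sum $p(t)=\sum_\zeta\zeta^tb_\zeta$ with $|\zeta|=1$ and vector coefficients. An *almost periodic* (a.p.) sequence is a uniform limit on $\mathbb Z$ of trigonometric polynomials. We use the following standard facts [9].

- A bounded sequence is a.p. exactly when its translates are relatively compact in the uniform norm.
- For an a.p. sequence $P$, there are $t_j\to\infty$ with $P(\cdot\pm t_j)\to P$ uniformly. Hence $P$ is constant if it has a limit at $+\infty$ or at $-\infty$.
- Scalar a.p. sequences form an algebra closed under conjugation and under division by elements bounded away from zero.

## 3 Convergence of the metric

### 3.1 Definition

For sequences in a Hilbert space, put

$$\langle y,z\rangle_T=\sum_{t<T}\langle y(t),z(t)\rangle,\qquad \|y\|_T^2=\langle y,y\rangle_T,\qquad |y|_d=\limsup_{T\to\infty}\frac{\|y\|_T}{T^{d+1/2}}.$$

For an integer $d\ge0$, let $\delta_d(y)=\inf_p|y-t^dp|_d$, where $p$ runs over the trigonometric polynomials.

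**Definition 3.1.** A triple is *modal* if each of its outputs $y$ is of one of the following types.

- *Stable:* $\sum_t\|y(t)\|^2<\infty$.
- *Neutral of degree $d$:* $\delta_d(y)=0$ and $|y|_d>0$.
- *Unstable of rate $r>1$:* there are $s<r$ and a.p. sequences $P_0,\dots,P_d$, not all zero, such that
$$y(t)=r^t\sum_{k=0}^dt^kP_k(t)+O(s^t).\tag{1}$$

An unstable output has a *single frequency* if $P_k(t)=\zeta^tb_k$ for all $k$, with a common $\zeta$.

We next define a condition on the operator itself. A *part* of a bounded operator $K$ is the operator induced on $\mathcal H_1/\mathcal H_2$, where $\mathcal H_2\subset\mathcal H_1$ are closed invariant subspaces. For a bounded operator $S$, let $r(S)$ be its spectral radius, write $S^\bullet v=(S^tv)_{t\ge0}$, and put

$$\gamma_T(S)=\sup\{\|LS^\bullet v\|_T:\ \|v\|\le1,\ \|L\|\le1\},$$

where $L$ takes values in $\mathcal H_{\rm ob}$. A *root vector of order $d+1$* is a vector $u$ with $(S-\lambda)^{d+1}u=0\ne(S-\lambda)^du$ for some $\lambda$.

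**Definition 3.2.** A bounded operator $K$ is *tame* (for $\mathcal H_{\rm ob}$) if every part $S$ with $r(S)\ge1$ has a root vector $u$ such that $\gamma_T(S)=O(\|S^\bullet u\|_T)$.

In words, each such part has a Jordan chain whose growth no output exceeds.

### 3.2 Estimation from finite data

**Theorem 3.3.** *Let $D_1,D_2$ be modal triples, possibly over different operators, and let $m\ge1$.*

1. *There is an a.p. sequence $F$ with $A_m^T-F(T)\to0$. For every Banach limit $\mathcal B$,*
$$\mathscr A_m^{\mathcal B}(D_1,D_2)=\lim_{n\to\infty}\frac1n\sum_{T=a+1}^{a+n}A_m^T\qquad\text{uniformly in }a\ge0.\tag{2}$$
2. *If every unstable output of $D_1$ and $D_2$ has a single frequency, then $A_m^T$ converges. In particular, it converges if there is no unstable output.*

*Proof.* See Appendix A. ∎

Formula (2) is almost convergence in the sense of Lorentz [11]. It shows that averaging over any long window of time horizons gives a consistent estimator.

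### 3.3 A necessary and sufficient condition

**Theorem 3.4.** *Let $K$ be bounded and let $2\le\dim\mathcal H_{\rm ob}\le\infty$. The following are equivalent.*

1. *$K$ is tame.*
2. *Every triple over $K$ is modal.*
3. *For all $m,N$ and all triples $D_1,D_2$ over $K$, the value $\mathscr A_m^{\mathcal B}(D_1,D_2)$ is independent of $\mathcal B$.*
4. *Statement 3 holds for $m=1$ and $N=2$.*

*If they fail, there are triples over $K$, with $N=2$ and compact observable operators, such that*
$$\{\mathscr A_1^{\mathcal B}(D_1,D_2):\mathcal B\text{ a Banach limit}\}=[0,1].$$

*Moreover, $A_m^T$ converges for all $m,N$ and all pairs of triples over $K$ if and only if $K$ is tame and no part of $K$ has two distinct eigenvalues of the same modulus greater than one.*

*Proof.* See Appendix D, which uses Appendices B and C. ∎

Thus the first-order angle controls the angles of all orders. When $r(K)\le1$, the four conditions are also equivalent to ordinary convergence for all triples.

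## 4 Relation to existing convergence results

### 4.1 Relation to admissible and semi-stable triples

As in the proof of [6, Proposition 3.6], the operators $K$ and $L$ of an admissible triple are bounded.

**Proposition 4.1.** *Admissible triples are modal, and semi-stable triples have no unstable output.*

*Proof.* An output has the form $y(t)=\sum_n\lambda_n^tb_n$ with $\sum\|b_n\|<\infty$. Merge equal eigenvalues and discard zero coefficients. If no term remains, then $y=0$. Otherwise, since $|\lambda_n|$ is non-increasing, the remaining moduli have a maximum $r$, and those below $r$ are at most some $s<r$.

If $r<1$, then $y$ is stable. If $r\ge1$, then $y=r^tP+O(s^t)$, where $P$ is a.p. and $|P|_0^2=\sum_{|\lambda_n|=r}\|b_n\|^2>0$. So $y$ is neutral if $r=1$ and unstable if $r>1$. ∎

Theorem 3.3 therefore contains [6, Proposition 3.6] and removes its restriction to Cesàro-invariant Banach limits.

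### 4.2 Relation to linear systems and power-bounded operators

From here to the end of Section 5.1, assume $\dim\mathcal H_{\rm ob}\ge2$.

**Proposition 4.2.** *Let $K$ be bounded.*

1. *If all spectral values of modulus at least one are poles of the resolvent, then $K$ is tame. This holds whenever the essential spectral radius is less than one.*
2. *If $\sup_t\|K^t\|<\infty$, then $K$ is tame exactly when it is similar to $U\oplus S$, where $U$ is unitary with an orthonormal eigenbasis and $r(S)<1$.*

*Proof.* In case 1, the Riesz decomposition writes each output as a finite sum $\sum t^k\lambda^tb_{k,\lambda}$ with $|\lambda|\ge1$, plus an exponentially decaying term. Hence every triple is modal, and Theorem 3.4 applies. The outputs of $U\oplus S$ are a.p. plus exponentially decaying, so the same reasoning gives sufficiency in case 2.

For necessity, we use the Jacobs-de Leeuw-Glicksberg theorem [3, Chapter 16]. For a power-bounded operator, it says that the closed span $E$ of the eigenvectors with unimodular eigenvalues has a closed invariant complement. On that complement $K$ has no eigenvalue of modulus at least one, so tameness forces its spectral radius there to be less than one. By (10) below, $K|_E$ is similar to a unitary with an orthonormal eigenbasis. ∎

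For linear systems on $\mathbb C^q$, [6, Proposition 4.1] proves convergence when $m=q$ and $\mathscr I$ is the identity. Our results give (2) for every $m$ and every $\mathscr I$. Appendix D shows that averaging is then needed in general.

## 5 Illustrative examples

### 5.1 Holomorphic dynamics on the unit disk

The Szegő kernel $k(z,w)=(1-z\bar w)^{-1}$ has the Hardy space $H^2$ as its RKHS. For a holomorphic map $f:\mathbb D\to\mathbb D$, the operator $K_f$ is the adjoint of the bounded operator $C_fg=g\circ f$. The example in [6] is $f(z)=\alpha z$. We can now treat every $f$.

**Proposition 5.1.** *The operator $K_f$ is tame if and only if $f$ has a fixed point in $\mathbb D$ and is either an automorphism or not inner.*

*Proof.* Suppose that $f^t\to\tau\in\overline{\mathbb D}$ pointwise, and that $K_fu=\lambda u$ with $|\lambda|\ge1$. If a polynomial $g$ vanishes at $\tau$, then $g\circ f^t$ is bounded and tends to zero pointwise, hence weakly. Since $\lambda^t\langle u,g\rangle=\langle u,g\circ f^t\rangle$, we obtain

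$$\langle u,g\rangle=0.\tag{3}$$

If $f$ has no fixed point, the Denjoy-Wolff theorem gives such a $\tau$ with $|\tau|=1$. The polynomials vanishing at $\tau$ are dense in $H^2$, so $u=0$. But $r(K_f)\ge1$ because $C_f1=1$. Hence $K_f$ is not tame.

Otherwise, conjugating $f$ by an automorphism replaces $K_f$ by a similar operator, so we may assume $f(0)=0$. Then $H^2=\mathbb C\oplus zH^2$ reduces $K_f$. There are three cases.

- If $f$ is a rotation, then $K_f$ is a diagonal unitary, which is tame.
- If $f$ is not inner, then $\|C_f|_{zH^2}\|<1$ by Shapiro's theorem [14]. So $K_f$ is tame by Proposition 4.2.
- If $f$ is inner and not a rotation, then $C_f$ is an isometry [13], so $r(K_f|_{zH^2})=1$. The Schwarz lemma gives $f^t\to0$. By (3), this part has no unimodular eigenvalue, so $K_f$ is not tame. ∎

For example, $f(z)=z^2/2$ gives a tame operator, although no triple with initial value $\phi(z)$, $z\ne0$, is admissible. Indeed, $f^t(z)=2^{1-2^t}z^{2^t}$ shows that $r(K_f|_{zH^2})=0$. The only possible eigenvalues are $0$ and $1$, so admissibility would force $f^2(z)=f(z)$.

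### 5.2 The Gaussian kernel

Let $k$ be the Gaussian kernel on $\mathbb R^n$, let $h=\phi$, and let $\mathscr I=(\phi(x^1),\dots,\phi(x^N))$. We do not assume that $K_f$ is bounded. Suppose that each orbit $f^t(x^l)$ differs from an a.p. sequence by a square-summable sequence. Since $\phi$ is Lipschitz, each output is also a.p. plus square-summable, so it is stable or neutral.

By Theorem 3.3, $A_m^T$ converges for every $m$ and any two such systems. This covers all initial values of Morse-Smale diffeomorphisms of compact submanifolds, since each orbit approaches a periodic orbit exponentially fast.

## 6 Conclusions

We characterized the bounded operators for which the metric of [6] never depends on the Banach limit, and those for which its finite-time angles always converge. The converse concerns all triples over an operator; a particular pair can converge even when the operator is not tame. We have not settled the converse for scalar observables, nor characterized the weaker property of Cesàro convergence alone.

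## Appendix A. Proof of Theorem 3.3

Leading terms can cancel in the determinants defining $\mathfrak K_m^T$. We avoid this by constructing a basis of outputs, depending on $T$, whose Gram matrix stays uniformly positive.

Let $V$ be the finite-dimensional space of outputs of a modal triple. In (1), the highest nonzero $P_k$ does not tend to zero. Hence $r=\limsup\|y(t)\|^{1/t}$, and the $P_k$ are unique. Filter $V$ by square-summability, then by the conditions $|y|_d<\infty$, and then by exponential rate. Choosing complements gives

$$V=V^{\rm s}\oplus\bigoplus_dV_d^{\rm n}\oplus\bigoplus_{r>1}V_r^{\rm u}.$$

The nonzero elements of these summands are respectively stable, neutral of degree $d$, and unstable of rate $r$. Fix a basis of each summand.

**Step 1: stable and neutral outputs.** Leave the stable basis unchanged. Its Gram matrix for $\langle\cdot,\cdot\rangle_T$ converges to a positive definite matrix, and inner products with other stable sequences also converge.

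Multiply the basis of $V_d^{\rm n}$ by $T^{-d-1/2}$. Let $\mathcal E$ be the completion of the trigonometric polynomials in the norm $(\sum\|b_\zeta\|^2)^{1/2}$. For $|\zeta|=1$, the quantity $T^{-j-1}\sum_{t<T}t^j\zeta^t$ tends to $1/(j+1)$ if $\zeta=1$, and to zero otherwise. Thus $|t^dp|_d^2=\|p\|_{\mathcal E}^2/(2d+1)$.

If $\delta_d(y)=0$, the approximating polynomials therefore converge to some $\hat y\in\mathcal E$, which depends linearly on $y$. For neutral $y,z$ of degrees $d,e$, approximation and the Cauchy-Schwarz inequality give

$$T^{-d-e-1}\langle y,z\rangle_T\longrightarrow\int_0^1\langle x^d\hat y,x^e\hat z\rangle_{\mathcal E}\,dx.\tag{4}$$

The map $y\mapsto\hat y$ is injective on $V_d^{\rm n}$, since $|y|_d>0$ for $y\neq 0$. So the functions $x^d\hat y$ attached to the neutral basis are linearly independent, and the limiting Gram matrix is positive definite. By (4) with $z=y$, the normalized sequences have vanishing mass on the first $J$ and last $J$ times of $[0,T)$, for each fixed $J$.

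**Step 2: unstable outputs.** Let $y_1,\dots,y_a$ be the basis of $V_r^{\rm u}$. Let $\mathcal P$ be the finite-dimensional span of their coefficients in (1). Attach to $y$ the polynomial $q_y(x)=\sum_kx^kP_k\in\mathcal P[x]$, and write $q(x;t)=\sum_kx^kP_k(t)$. The map $y\mapsto q_y$ is linear and injective on $V_r^{\rm u}$.

Let $\Pi(T)$ be the matrix whose columns are the coordinates of $q_{y_j}(T+x)$ in a fixed basis. Its entries are polynomials in $T$, and its rank is $a$. Choose an $a\times a$ submatrix $\Pi_0(T)$ whose determinant is nonzero and has the largest degree. By Cramer's rule, the entries of $\Pi\Pi_0^{-1}$ are bounded rational functions at infinity, so they converge. The limit contains an identity submatrix. Its columns thus represent linearly independent polynomials $\tilde q_1,\dots,\tilde q_a$.

For large $T$, use the basis

$$(z_1^T,\dots,z_a^T)=r^{-T}(y_1,\dots,y_a)\Pi_0(T)^{-1}.$$

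The entries of $\Pi_0^{-1}$ grow at most polynomially, so the remainders in (1) contribute $o(1)$ in $\|\cdot\|_T$. Reverse time by $t=T-\tau$ and extend by zero for $\tau>T$. Then $z_j^T$ differs by $o(1)$ in $\ell^2(\mathbb N;\mathcal H_{\rm ob})$ from

$$\psi_{r,j}(T)=\big(r^{-\tau}\tilde q_j(-\tau;T-\tau)\big)_{\tau\ge1}.\tag{5}$$

Approximating the coefficients by trigonometric polynomials shows that $\psi_{r,j}$ is a.p. in $T$. Its tails in $\tau$ are small uniformly in $T$.

We claim that the Gram matrix of all the $\psi_{r,j}(T)$ is uniformly positive. Otherwise $\sum c_{r,j}\psi_{r,j}(T_n)\to0$ for some $c\ne0$ and some sequence $T_n$. Write $\sum_jc_{r,j}\tilde q_j=\sum_kx^kP_{r,k}$ for each rate $r$. The $P_{r,k}$ are not all zero. Along a subsequence, $P_{r,k}(T_n+\cdot)$ converges uniformly to an a.p. sequence $P'_{r,k}$ of the same uniform norm. Then

$$\sum_{r,k}r^{-\tau}(-\tau)^kP'_{r,k}(-\tau)=0\qquad(\tau\ge1).$$

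Among the nonzero coefficients, take the smallest $r$ and then the largest $k$. Dividing by $r^{-\tau}\tau^k$ gives $P'_{r,k}(-\tau)\to0$. This is impossible for a nonzero a.p. sequence, and the claim follows.

**Step 3: exterior powers.** The three normalized families are asymptotically orthogonal, even when they come from different triples. Indeed, the stable family concentrates near time $0$, the unstable family concentrates near time $T$, and the neutral family has vanishing mass at both ends.

For $D_i$, put $n_i=\dim V$. If $m>n_i$, then $\mathfrak K_m^T(D_i,\cdot)=0$. So assume that $m\le n_i$. Let $Q_{i,T}:\mathbb C^{n_i}\to\mathcal H_{\rm ob}^T$ have the normalized basis as its columns. We have shown that

$$Q_{j,T}^*Q_{i,T}=\Gamma_{ij}(T)+o(1),\qquad\Gamma_{ii}(T)\ge\kappa I,$$

where the $\Gamma_{ij}$ are a.p. and $\kappa>0$. Moreover,

$$(Y_i(t))_{t<T}=Q_{i,T}R_{i,T},\qquad R_{i,T}=\operatorname{diag}\big(I,\ (T^{d+1/2}I)_d,\ (r^T\Pi_0(T))_r\big)R_i,$$

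where $R_i:\mathbb C^N\to\mathbb C^{n_i}$ is a fixed surjection.

Each entry of $\wedge^mR_{i,T}$ is $b^T$ times a polynomial in $\sqrt T$, for some $b\ge1$. These entries are not all zero. Hence, for suitable $b_i$ and $\alpha_i$,

$$b_i^{-T}T^{-\alpha_i}\wedge^mR_{i,T}\longrightarrow\Xi_i\ne0.$$

Put $f_{ij}(T)=\operatorname{tr}\big(\Xi_j^*(\wedge^m\Gamma_{ij}(T))\Xi_i\big)$. These sequences are a.p., they satisfy $f_{ii}\ge\kappa^m\operatorname{tr}\Xi_i^*\Xi_i>0$, and

$$\mathfrak K_m^T(D_i,D_j)=(b_ib_j)^TT^{\alpha_i+\alpha_j}\big(f_{ij}(T)+o(1)\big).$$

If $m\le\min(n_1,n_2)$, it follows that

$$A_m^T=F(T)+o(1),\qquad F=\frac{|f_{12}|^2}{f_{11}f_{22}}.$$

If $m$ exceeds exactly one of $n_1,n_2$, then $A_m^T=0$ eventually. If it exceeds both, then $A_m^T=1$.

For $\zeta\ne1$, shift invariance gives $\mathcal B((\zeta^T)_T)=0$, and the window averages of $\zeta^T$ tend to zero uniformly. Uniform approximation of $F$ now gives (2).

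**Step 4: single frequencies.** Under the hypothesis of statement 2, all nonzero elements of $V_r^{\rm u}$ have the same frequency $\zeta_r$, since otherwise a sum would have two. By (5),

$$\Gamma_{ij}(T)=\Theta_j(T)^*\Gamma_{ij}(0)\Theta_i(T),$$

where $\Theta_i(T)$ is diagonal, with entry $\zeta_r^T$ on the block of rate $r$ and entry $1$ elsewhere.

Assign rate $1$ to the stable and neutral rows of $R_{i,T}$. Every row of $\wedge^mR_{i,T}$ is nonzero for large $T$, because $R_{i,T}$ is onto. Its exponential rate is the product of the rates of the $m$ selected rows. Thus $\Xi_i$ is supported on selections of $m$ largest rates, and these all have the same multiset of rates. Consequently $(\wedge^m\Theta_i(T))\Xi_i=\omega_i^T\Xi_i$ for a unimodular scalar $\omega_i$. These scalars cancel in $F$, so $F$ is constant. ∎

## Appendix B. Oscillation of the angles

For a bounded operator $S$, write $[v,g]_T=(\sum_{t<T}|\langle S^tv,g\rangle|^2)^{1/2}$. Call $S$ *dominated* if

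$$\gamma_T(S)=O\Big(\sum_j[v_j,g_j]_T\Big)$$

for some finite family of pairs $(v_j,g_j)$. This always holds if $r(S)<1$. The next proof is a condensation of singularities in the manner of Banach and Steinhaus.

**Lemma B.1.** *Let $\dim\mathcal H_{\rm ob}\ge2$. If $S$ is not dominated, there are triples over $S$, with $N=2$ and compact observable operators, for which the Banach limits of $A_1^T$ fill $[0,1]$.*

*Proof.* When both denominators are nonzero, $A_1^T$ is the squared cosine between $(Y_1(t))_{t<T}$ and $(Y_2(t))_{t<T}$ in the Hilbert-Schmidt inner product.

We will use a Banach space of parameters for the pair of triples. For $n\ge1$ and $\theta\in\{0,1\}$, let $O_{n,\theta}$ be the set of parameters for which some $T$ satisfies

$$\mathfrak K_1^T(D_i,D_i)>0\quad(i=1,2),\qquad|A_1^{T'}-\theta|<1/n\quad(T\le T'\le T+n).$$

These sets are open, and it suffices to prove that they are dense. Baire's theorem then gives a parameter in all of them. Weak-* cluster points of the corresponding window averages are Banach limits with values $0$ and $1$, and their convex combinations give the rest.

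Write $\gamma_T=\gamma_T(S)$ and $\beta_T(g)=\sup_{\|v\|\le1}[v,g]_T$. Separating the term $t=0$ gives

$$\gamma_{T+1}\le(1+\|S\|)\gamma_T,\qquad\beta_{T+1}(g)\le(1+\|S\|)\beta_T(g).\tag{6}$$

*Case 1: no finite family satisfies $\gamma_T=O(\sum_j\beta_T(g_j))$.* Take as parameters $(L_1,L_2,v)$, with $L_i$ compact and $\mathscr I_1=\mathscr I_2=(v,0)$. To prove density, we may start with $L_1,L_2$ of finite rank. Fix $\epsilon,\eta>0$. By the case assumption and (6), there is $T$ such that

$$\|L_iS^\bullet u\|_{T+n}\le\eta\gamma_T\|u\|\qquad\text{for all }u\text{ and }i=1,2.$$

Choose a unit vector $v'$ and a finite-rank contraction $L'$ with

$$\|L'S^\bullet v'\|_T\ge c\gamma_T,\qquad2\operatorname{rank}L'\le\dim\mathcal H_{\rm ob},$$

where $c>0$ depends only on $\mathcal H_{\rm ob}$. If $\mathcal H_{\rm ob}$ is finite-dimensional, keep the best coordinate of a near maximizer in $\gamma_T$. Otherwise, compose a near maximizer with the projection onto the span of $v',\dots,S^{T-1}v'$.

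For one choice of sign, $\tilde v=v\pm\epsilon v'$ satisfies $\|L'S^\bullet\tilde v\|_T\ge c\epsilon\gamma_T$. If $\theta=1$, let $W=I$. If $\theta=0$, let $W$ be a unitary sending the range of $L'$ into its orthogonal complement. Consider the parameter

$$(L_1+\epsilon L',\ L_2+\epsilon WL',\ \tilde v).$$

At each horizon in $[T,T+n]$, its two output sequences equal $\epsilon L'S^\bullet\tilde v$ and $\epsilon WL'S^\bullet\tilde v$ up to relative error $\eta(\|v\|+\epsilon)/(c\epsilon^2)$. For small $\eta$, the parameter therefore lies in $O_{n,\theta}$. Since $\epsilon$ is arbitrary, $O_{n,\theta}$ is dense.

*Case 2: $\gamma_T=O(\sum_j\beta_T(g_j))$ for some finite family.* Since $S$ is not dominated, some $g=g_j$ admits no finite family with $\beta_T(g)=O(\sum_l[v_l,g]_T)$. Fix a unit vector $e\in\mathcal H_{\rm ob}$, put $L_1=L_2=\langle\cdot,g\rangle e$, and take $(\mathscr I_1,\mathscr I_2)$ as parameters.

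Let $v_1,\dots,v_4$ be the columns of a given parameter. By (6), there is $T$ with $\sum_l[v_l,g]_{T+n}\le\eta\beta_T(g)$. Choose a unit vector $v'$ with $[v',g]_T\ge\beta_T(g)/2$. Add $\epsilon v'$ to the first column of $\mathscr I_1$. Add it also to the first column of $\mathscr I_2$ if $\theta=1$, and to the second if $\theta=0$. The added outputs are respectively equal or orthogonal. The relative errors on $[T,T+n]$ are at most $2\eta/\epsilon$, and density follows as before. ∎

## Appendix C. Operators whose parts are dominated

Throughout this appendix, $S$ acts on $\mathcal H$ and **every part of $S$ is dominated**. This assumption passes to parts. For $r\ge1$, put

$$w_T(r,d)=\Big(\sum_{t<T}(t+1)^{2d}r^{2t}\Big)^{1/2}.$$

Then $w_T(r,d)=o(w_T(r,d+1))$ and $w_{T-j}(r,d)\le r^{-j}w_T(r,d)$. We record three observations.

First, a root vector $u$ of order $d+1$, with eigenvalue $\lambda$ of modulus $r$, satisfies

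$$S^tu=\lambda^t\big(t^du_0+O(t^{d-1})\big),\tag{7}$$

where $u_0=\lambda^{-d}(S-\lambda)^du/d!$ is an eigenvector. Hence $\|S^\bullet u\|_T\asymp[u,u_0]_T\asymp w_T(r,d)$ as $T\to\infty$.

Second, if $r(S)\ge1$, then $\gamma_T(S)\ge w_T(r(S),0)$. To see this, evaluate $[v,v]_T$ on unit approximate eigenvectors for a spectral value of maximal modulus.

Third, domination can be arranged in the form

$$\gamma_T(S)^2\le\sum_j[v_j,g_j]_T^2\qquad(T\ge1),\tag{8}$$

*with the $v_j$ and the $g_j$ in any two prescribed dense linear subspaces.* Adding a pair with $\langle v,g\rangle\ne0$ and rescaling gives the inequality for all $T$. A small perturbation changes each $[v_j,g_j]_T$ by at most a small multiple of $\gamma_T(S)$, uniformly in $T$. That error can be absorbed on the left, after which we rescale again.

In particular, if $E$ is the closed span of a family of eigenvectors whose eigenvalues have modulus $r\ge1$, then

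$$\gamma_T(S|_E)=O(w_T(r,0)).\tag{9}$$

The first lemma builds an isometry from an invariant positive form. This device comes from Sz.-Nagy [16]; see also Kérchy [8] and, for its relation to eigenvalues, Flytzanis [4].

**Lemma C.1.** *If $r=r(S)\ge1$, then $S$ has an eigenvalue of modulus $r$.*

*Proof.* Take a family satisfying (8). For $0<x<r^{-2}$, define a positive operator $\rho_x$ and a number $G(x)$ by

$$\langle\rho_xg,g\rangle=\sum_j\sum_{t\ge0}x^t|\langle S^tv_j,g\rangle|^2,\qquad G(x)=(1-x)\sum_{T\ge1}x^{T-1}\gamma_T(S)^2.$$

The identity $\sum_tx^ta_t=(1-x)\sum_{T\ge1}x^{T-1}\sum_{t<T}a_t$ gives

$$\|\rho_x\|\le CG(x),\qquad\sum_j\langle\rho_xg_j,g_j\rangle\ge G(x)\ge\frac1{1-xr^2}.$$

Also, $\rho_x-xS\rho_xS^*$ is independent of $x$. Let $\rho$ be a weak operator cluster point of $\rho_x/G(x)$ as $x\uparrow r^{-2}$. Then $\rho\ge0$, $\rho\ne0$ and $S\rho S^*=r^2\rho$.

Put $B=\rho^{1/2}$ and $X=\overline{B\mathcal H}$. The rule $WBg=r^{-1}BS^*g$ defines an isometry $W$ on $X$, and $SB=rBW^*$ on $X$. The operator $B|_X$ is injective with dense range in $X$, so $X$ is invariant. From $S^tBW^t=r^tB$ on $X$, we get $r(S|_X)=r$. If $W^*$ has a unimodular eigenvalue, applying $B$ to an eigenvector proves the lemma.

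Suppose it has none. By the Wold decomposition, $W^*$ is the direct sum of a backward shift and a unitary without eigenvalues. Wiener's lemma then shows that $|\langle W^{*t}u,g\rangle|^2$ has Cesàro mean zero for all $u,g\in X$. Apply (8) to $S|_X$, with $v_j\in BX$. We obtain

$$\sum_{t<T}r^{2t}\le\sum_{t<T}r^{2t}a_t\qquad(T\ge1),$$

where $a_t\ge0$ is bounded and has Cesàro mean zero. The summation identity, with $x=\xi/r^2$, gives $1\le(1-\xi)\sum_t\xi^ta_t$ for $0<\xi<1$. The right side tends to zero as $\xi\uparrow1$, a contradiction. ∎

**Lemma C.2.** *Let $E$ be as in (9), and let $|\lambda|=r$. If $S-\lambda$ is injective on $\mathcal H$, then it is injective on $\mathcal H/E$.*

*Proof.* Suppose that $u\notin E$ and $(S-\lambda)u\in E$. Restrict $S$ to $X=E+\mathbb Cu$. On $X$, the range of $(S-\lambda)^*$ is dense. For $v\in X$ and $g=(S-\lambda)^*g'$, we have $(S-\lambda)v\in E$, so (9) gives

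$$[v,g]_T=[(S-\lambda)v,g']_T=O(w_T(r,0)).$$

By (8), $\gamma_T(S|_X)=O(w_T(r,0))$.

The vectors $u_T=T^{-1}\sum_{t<T}\lambda^{-t}S^tu$ lie in $u+E$ and are bounded. For $r>1$, boundedness follows from $\|S^t|_X\|\le\gamma_{t+1}(S|_X)=O(r^t)$. For $r=1$, it follows from $|\langle u_T,g\rangle|\le T^{-1/2}[u,g]_T$. In both cases,

$$(S-\lambda)u_T=\frac\lambda T(\lambda^{-T}S^Tu-u)=O(T^{-1/2}).$$

A weak cluster point of $u_T$ lies in $u+E$ and is thus a nonzero element of $\ker(S-\lambda)$. This is a contradiction. ∎

**Lemma C.3.** *Let $r=r(S)\ge1$, and let $M$ be the closed span of the root vectors whose eigenvalues have modulus $r$. Then $M\ne0$, and these root vectors have a largest order $d+1$. The operator induced on $\mathcal H/M$ has spectral radius less than $r$, and $\gamma_T(S)=O(w_T(r,d))$.*

*Proof.* Lemma C.1 gives $M\neq0$. Apply (8) to $S|_M$, taking the $v_j$ to be finite sums of these root vectors. Let $d+1$ be the largest order occurring in the sums. Then $\gamma_T(S|_M)=O(w_T(r,d))$. By (7), no root vector with eigenvalue of modulus $r$ has larger order.

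Fix $|\lambda|=r$ and put $Z_0=\ker(S-\lambda)^{d+1}$. Then $S-\lambda$ is injective on $\mathcal H/Z_0$. Let $Z_j$ be the closed span of $Z_0$ and all $\ker(S-\mu)^j$ with $|\mu|=r$. Each $Z_j/Z_{j-1}$ is a closed span of eigenvectors with eigenvalues of modulus $r$, and $Z_{d+1}=M$. Repeated use of Lemma C.2 shows that $S-\lambda$ is injective on $\mathcal H/M$. Since $\lambda$ was arbitrary, Lemma C.1 shows that this quotient has spectral radius less than $r$.

On $M\oplus M^\perp$, write

$$S=\begin{pmatrix}S_0&C\\0&S_1\end{pmatrix},\qquad r(S_1)<r.$$

The off-diagonal entry of $S^t$ is $\sum_{j<t}S_0^{t-1-j}CS_1^j$. Therefore

$$\gamma_T(S)\le\gamma_T(S_0)+\gamma_T(S_1)+\|C\|\sum_{j\le T-2}\|S_1^j\|\,\gamma_{T-1-j}(S_0).$$

This is $O(w_T(r,d))$, because $\sum_jr^{-j}\|S_1^j\|<\infty$. ∎

Outside the unit circle, we also need to separate the different eigenvalues. We use the following elementary fact. Suppose that $r^{-1}S$ is power-bounded on the closed span of its eigenvectors with eigenvalues of modulus $r$. Then, for finite sums of such eigenvectors with distinct eigenvalues,

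$$\Big\|\sum_\lambda v_\lambda\Big\|^2\asymp\sum_\lambda\|v_\lambda\|^2,\tag{10}$$

with uniform constants. Indeed, $v(t)=\sum(\lambda/r)^tv_\lambda$ returns arbitrarily close to $v(0)$ at arbitrarily late times. Power-boundedness thus gives $\|v(t)\|\asymp\|v(0)\|$ for all $t\ge0$. Averaging $\|v(t)\|^2$ gives (10).

**Lemma C.4.** *Let $r>1$ and $n\ge1$. Then (10) holds for all finite families $v_\lambda\in\ker(S-\lambda)^n$ with $|\lambda|=r$.*

*Proof.* For $n=1$, (9) gives power-boundedness, so (10) applies.

Let $\Lambda=\{|z|=r\}$. For $\Omega\subset\Lambda$, define $P_\Omega\sum v_\lambda=\sum_{\lambda\in\Omega}v_\lambda$. We first show that each $P_\Omega$ is bounded. We use induction on $n$, simultaneously for all operators whose parts are dominated. The implicit constants in this induction may depend on $\Omega$.

Let $E_\Omega$ be the closed span of the eigenvectors with eigenvalues in $\Omega$. Let $n\ge2$ and $v=\sum v_\lambda\neq0$, and put $v'=P_\Omega v$ and $v''=v-v'$.

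In $\mathcal H/E_\Lambda$, all components of $v$ have order at most $n-1$. By induction, $\operatorname{dist}(v',E_\Lambda)\lesssim\|v\|$. So there are finite sums of eigenvectors $e'$ and $e''$, with eigenvalues in $\Omega$ and $\Lambda\setminus\Omega$ respectively, such that

$$\|v'+e'+e''\|\lesssim\|v\|.$$

In $\mathcal H/E_\Omega$, all components of $v'+e'+e''$ also have order at most $n-1$. Induction gives $\operatorname{dist}(e'',E_\Omega)\lesssim\|v\|$, and the case $n=1$ gives $\|e''\|\lesssim\|v\|$. Hence $\|v'+e'\|\lesssim\|v\|$.

By symmetry, $\|v''+\tilde e\|\lesssim\|v\|$ for some $\tilde e\in E_{\Lambda\setminus\Omega}$. Adding the two estimates gives $\|e'+\tilde e\|\lesssim\|v\|$. The case $n=1$ now gives $\|e'\|\lesssim\|v\|$. Thus $\|v'\|\lesssim\|v\|$, which completes the induction.

We finish with a classical unconditionality argument (cf. Lorch [10]). The sets $\{\Omega:\|P_\Omega\|\le j\}$ are closed and cover the compact space $\{0,1\}^\Lambda$. By Baire's theorem, one of them contains a cylinder $\{\Omega:\Omega\cap\Phi=\Phi_0\}$ with $\Phi$ finite. The identity

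$$P_\Omega=P_{(\Omega\setminus\Phi)\cup\Phi_0}-P_{\Phi_0}+P_{\Omega\cap\Phi}$$

then gives $\sup_\Omega\|P_\Omega\|<\infty$. So the sign changes $2P_\Omega-I$ are uniformly bounded involutions. Averaging $\|\sum\pm v_\lambda\|^2$ over all signs proves (10). ∎

## Appendix D. Proof of Theorem 3.4

Let $(\ast)$ be the statement that every part of $K$ is dominated. A triple over a part on $\mathcal H_1/\mathcal H_2$ has the same $Y(t)$ as a triple over $K$. To obtain the latter, lift the initial vectors to $\mathcal H_1$, and precompose the observable operator with the quotient map and the orthogonal projection onto $\mathcal H_1$.

**$1\Leftrightarrow(\ast)$.** The orbit of a root vector $u$ spans a finite-dimensional space. For an orthonormal basis $g_j$ of that space, $\|S^\bullet u\|_T^2=\sum_j[u,g_j]_T^2$. Hence tameness implies $(\ast)$. Conversely, under $(\ast)$, Lemma C.3 and (7) show that a root vector of the largest order $d+1$ satisfies Definition 3.2.

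**$(\ast)\Rightarrow2$.** Let $y=LK^\bullet v$. Restrict $K$ to the closed span of the orbit of $v$, and divide by the vectors whose output is identically zero. We obtain a part $S$, on a space again denoted $\mathcal H$, with $y=LS^\bullet v$. Now $v$ is cyclic, and no nonzero vector has zero output. If $\mathcal H=0$ or $r(S)<1$, then $y$ is stable. Otherwise, take $r,M,d,S_0,S_1,C$ from Lemma C.3.

*Suppose $r=1$.* Lemma C.3 gives a constant $c$ with

$$\delta_d(LS^\bullet u)\le|LS^\bullet u|_d\le c\|u\|.$$

Both $\delta_d$ and $|\cdot|_d$ are seminorms on these sequences and are unchanged by a time shift. By (7) and continuity, $\delta_d(LS^\bullet u)=0$ for $u\in M$. Hence

$$\delta_d(y)=\delta_d(LS^\bullet S^jv)\le c\operatorname{dist}(S^jv,M)\longrightarrow0\qquad(j\to\infty).$$

The set $\{u:|LS^\bullet u|_d=0\}$ is a closed invariant subspace. It contains no root vector of order $d+1$ with unimodular eigenvalue, because the eigenvector $u_0$ in (7) has $Lu_0\ne0$. It is therefore proper and cannot contain the cyclic vector $v$. So $y$ is neutral of degree $d$.

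*Suppose $r>1$.* Define $Uv_\lambda=(\lambda/r)v_\lambda$ on the root spaces spanning $M$. By Lemma C.4, $U$ extends to $M$ with $\sup_{t\in\mathbb Z}\|U^t\|<\infty$. Each orbit of $U$ is then a.p. Moreover, $S_0=r(U+J)$, where $J$ is bounded, commutes with $U$, and satisfies $J^{d+1}=0$.

It follows that $\|S_0^{-j}\|=O(j^dr^{-j})$. So $Z=\sum_{j\ge0}S_0^{-j-1}CS_1^j$ converges and solves $S_0Z-ZS_1=C$. The graph $M'=\{(-Zu,u):u\in M^\perp\}$ is a closed invariant complement of $M$, and $S|_{M'}$ is similar to $S_1$.

Write $v=v_0+v_1$ with $v_0\in M$ and $v_1\in M'$. For some $s<r$,

$$y(t)=r^t\sum_{k=0}^d\binom tkLU^{t-k}J^kv_0+O(s^t).\tag{11}$$

Since $v$ is cyclic and $M\ne0$, we have $v_0\ne0$. Its output, which is the main term of (11), is not identically zero. Hence $y$ is unstable of rate $r$.

**$2\Rightarrow3\Rightarrow4\Rightarrow(\ast)$.** The first implication is Theorem 3.3, and the second is immediate. If $(\ast)$ fails, apply Lemma B.1 to a part that is not dominated. This contradicts statement 4 and also proves the assertion about $[0,1]$.

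**Ordinary convergence.** Suppose that $K$ is tame and no part has two distinct eigenvalues of the same modulus greater than one. Then $U$ in (11) is a scalar. Every unstable output has a single frequency, and Theorem 3.3 gives convergence.

Conversely, convergence for all triples implies statement 3, so $K$ is tame. Suppose that a part has eigenvalues $\lambda\ne\mu$ with $|\lambda|=|\mu|>1$. Put $c=\mu\bar\lambda-1$ and $\omega=\mu/\lambda$, and fix a unit vector $e\in\mathcal H_{\rm ob}$. There are triples over $K$, with $N=1$, such that

$$Y_1(t)=(\lambda^t+c\mu^t)e,\qquad Y_2(t)=\lambda^te.$$

The sequences $a=(\lambda^{-\tau})_{\tau\ge1}$ and $b=(\mu^{-\tau})_{\tau\ge1}$ are linearly independent in $\ell^2$, and $c\langle b,a\rangle=1$. Reversing time gives

$$1-A_1^T=\frac{|c|^2\big(\|a\|^2\|b\|^2-|\langle a,b\rangle|^2\big)}{\|a\|^2\big(\|a\|^2+|c|^2\|b\|^2+2\operatorname{Re}\omega^T\big)}+o(1).$$

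The numerator is positive, and $\operatorname{Re}\omega^T$ is a nonconstant a.p. sequence. Hence $A_1^T$ does not converge, a contradiction. ∎
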